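\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Worst-case bias of the independence assumption\\ for many ordinal variables\\ under conditionally i.i.d.\ copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean of a score $g$ of $d$ ordinal grades is often computed from the marginal laws alone, under independence. Fix the latent copula $C$, and let $S_C(g)$ be the supremum of the resulting error over all marginal laws. For $d=2$, Loginov showed that $S_C(g)$ is comparable with an interaction index $\rho(g)$. We study the ratio $S_C(g)/\rho(g)$ in arbitrary dimension for conditionally i.i.d.\ copulas, that is, for the copulas of infinite exchangeable sequences. For every such copula and every $d$ we determine the infimum of the ratio over $g$, up to absolute constants, by a formula involving Laplace transforms of the de Finetti distribution function. For fixed non-degenerate parameters in this class, the infimum has order $1/\log d$ for the Clayton, Frank and Ali--Mikhail--Haq copulas, $1/\log\log d$ for the Gaussian and Gumbel copulas, and $1/\log^*d$ for the Student copulas. We also determine the supremum of the ratio over all $g$ and all $d$, up to absolute constants. It is finite if and only if the mutual information between one variable and the common factor is finite. The dimension-free upper bound extends to all Gaussian copulas whose least eigenvalue is bounded below. Without exchangeability the ratio can be polynomially small in $d$, even if all pairs are uniformly positively dependent.
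\end{abstract}

\noindent\emph{Keywords:} copula, exchangeability, ordinal data, approximate modularity, mutual information, Jensen gap

\noindent\emph{Classification:} 62H05, 60E15, 60G09

\section{INTRODUCTION}\label{sec:intro}

Let $(U_1,\dots,U_d)$, $d\ge2$, have uniform marginals and copula $C$. For each $k$ choose thresholds $u_{k,1}\le\dots\le u_{k,m-1}$ in $[0,1]$, and define a grade $X_k\in[m]=\{1,\dots,m\}$ by $X_k\le i\iff U_k\le u_{k,i}$. Choosing the thresholds amounts to choosing the $d$ marginal laws, which need not be equal. For a score $g:[m]^d\to\R$ put
\[
S_C(g)=\sup\,\bigl|\E_C\,g(X)-\E_\Pi\,g(X)\bigr|,
\]
where $\Pi$ is the independence copula and the supremum runs over all thresholds.

Loginov \cite{Loginov} introduced this quantity for $d=2$. It reverses the usual problem of dependence uncertainty \cite{PW}, in which the marginals are known and the copula varies. He proved \cite[Proposition~2.3 and Theorem~3.2]{Loginov} that
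\begin{equation}\label{eq:two}
\varepsilon(C)\,\rho(g)\le S_C(g)\le\tfrac12\,\tau(C)\,\rho(g)\qquad(d=2).
\end{equation}
Here $\varepsilon(C)=\sup|C(u,v)-uv|$, $\tau(C)$ is the total variation norm of $C-\Pi$, and $\rho(g)$ is the greatest interaction contrast of the table $g$. A single number attached to the table therefore decides how far the independence computation can be trusted.

The evaluation procedures that motivate \eqref{eq:two} merge many criteria, and their dependence comes from an effect that all criteria share. So one needs to know whether a single number still suffices when $d$ is large. The bivariate arguments do not answer this. Hoeffding's identity acquires interactions of all orders. Freezing all but two grades can lose a factor of order $d^2$, as it does for the square of the mean grade.

We use the interaction index
\[
\rho(g)=\max_{x,y\in[m]^d}\bigl|g(x\vee y)+g(x\wedge y)-g(x)-g(y)\bigr|,
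\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. It vanishes exactly for the additive scores $\sum_ka_k(x_k)$, and for $d=2$ it is the index in \eqref{eq:two}. The best constants in the analogue of \eqref{eq:two} are
\[
\kappa(C)=\inf_g\frac{S_C(g)}{\rho(g)},\qquad K(C)=\sup_g\frac{S_C(g)}{\rho(g)},
\]
where $m\ge2$ is arbitrary and $g$ is not additive.

Our model of a shared effect is a \emph{conditionally i.i.d.\ copula}. This is a sequence $C=(C_d)_{d\ge2}$ with
\[
C_d(u_1,\dots,u_d)=\E\,F(u_1)\cdots F(u_d),
\]
where $F$ is a random distribution function on $[0,1]$ and $\E F(u)=u$. By de Finetti's theorem these are the laws of infinite exchangeable sequences of uniform variables; see the survey \cite{Mai}. The class contains the Gaussian and Student copulas with a common nonnegative correlation, and the Archimedean copulas of frailty models \cite{MO}. We write $\kappa_d(C)=\kappa(C_d)$, $K_d(C)=K(C_d)$, $\varepsilon(C)=\varepsilon(C_2)$, and $S_C(g)=S_{C_d}(g)$ for a score of $d$ grades. The survival copula $\hat C$, the law of $(1-U_k)_k$, corresponds to $\hat F(u)=1-F(1-u)$, an identity that holds almost surely for each $u$.

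The quantity that replaces $\varepsilon(C)$ is built from
\[
L(t,u)=\E\,\e^{-tF(u)}-\e^{-tu}\ \ge0.
\]
Take a Poisson number, with mean $t$, of the variables $U_k$. Then $L(t,u)$ is the error of the independence computation for the probability that they all exceed $u$. For a locally finite measure $w$ on $[1,\infty)$ and a real $x>1$ define
\[
\|w\|=\sup_{0<b\le1,\ 0\le u\le1}\int L(bt,u)\,w(dt),\qquad
\eta_x(C)=\inf\{\|w\|:\ w\text{ is a probability measure on }[1,x]\},
\]
and put
\begin{equation}\label{eq:eps}
\varepsilon_d(C)=\min\{\eta_d(C),\eta_d(\hat C)\}.
\end{equation}

\textbf{Results.} Throughout, $c$ and $A$ denote positive absolute constants, which may change from line to line. Our main result (Theorem~\ref{thm:lower}) states that, for every conditionally i.i.d.\ copula and every $d\ge2$,
\[
c\,\varepsilon_d(C)\le\kappa_d(C)\le A\,\varepsilon_d(C).
\]
No regularity of $F$ is assumed, and the dependence may be weak or strong. An extremal problem over all scores of $d$ grades and all marginals is thus reduced to one over measures on an interval. The order of $\kappa_d(C)$ is attained by symmetric monotone scores, and in all cases $\kappa_d(C)\ge c\,\varepsilon(C)/\ln d$. In Sections~\ref{sec:gauss} and~\ref{sec:families} we evaluate \eqref{eq:eps} for the standard families. The answers, listed in Table~\ref{tab:rates}, separate families that \eqref{eq:two} treats alike.

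\begin{table}[ht]
\centering
\caption{Exact order of $\kappa_d(C)$ as $d\to\infty$, for fixed parameters. Here $\log^*d$ is the number of terms of the sequence $t_0=1$, $t_{i+1}=2^{t_i}$ that do not exceed $d$.}\label{tab:rates}
\smallskip
\begin{tabular}{@{}ll@{}}
\toprule
Conditionally i.i.d.\ copula & Order of $\kappa_d(C)$\\
\midrule
Clayton and Frank ($\theta>0$), Ali--Mikhail--Haq ($0<\theta<1$) & $1/\log d$\\
Gaussian (correlation $0<\lambda<1$), Gumbel ($\theta>1$) & $1/\log\log d$\\
Student (correlation $0\le\lambda<1$) & $1/\log^*d$\\
$\Prob(F(u)=0)>0$ and $\Prob(F(v)=1)>0$ for some $u,v\in(0,1)$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

For the upper constant let $\beta(C)$ be the probability that $F$ is not the uniform distribution function. Let $I(C)$ be the mutual information between $U_1$ and $F$. Thus $I(C)=\E\int_0^1f\ln f$ if $F$ almost surely has a density $f$, and $I(C)=\infty$ otherwise. We prove (Theorem~\ref{thm:upper}) that, for every conditionally i.i.d.\ copula,
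\[
\tfrac14\bigl(\beta(C)+I(C)\bigr)\le\sup_dK_d(C)\le A\bigl(\beta(C)+I(C)\bigr).
\]
For the Gaussian copula with common correlation $\lambda\in(0,1)$ the two results give
\[
\frac{c\,\lambda}{\ln\ln(\e d)}\,\rho(g)\le S_C(g)\le A\ln\Bigl(\frac{\e}{1-\lambda}\Bigr)\rho(g)
\]
for all $d$, $m$ and $g$. The left inequality extends to one-factor Gaussian copulas with all loadings at least $\sqrt\lambda$. The right one extends to all Gaussian copulas with least eigenvalue at least $1-\lambda$ (Theorem~\ref{thm:gauss}).

These bounds also connect the problem with the classical one. For a fixed number of grades and a conditionally i.i.d.\ copula $C\ne\Pi$, the worst bias over \emph{all} copulas exceeds $S_C(g)$ by a factor of order at most $1/\varepsilon_d(C)$, and this order is attained (Corollary~\ref{cor:frechet}). Finally, the lower bound cannot be deduced from dependence of the pairs alone. There are copulas whose bivariate margins are uniformly positively dependent and for which $\kappa(C)\le d^{-1/10}$ (Proposition~\ref{prop:pairs}).

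\textbf{Relation to approximate modularity.} For $m=2$ the index $\rho$ is the modularity defect of a set function. Kalton and Roberts \cite{KR} proved that a set function lies within $A\rho$ of an additive one, and the constant has since been lowered \cite{BPR,FFT,HK}. Their theorem gives $S_C(g)\le A\rho(g)$ for binary grades. Section~\ref{sec:upper} uses their device of splitting and recombining along a concentrator. The addition here is to follow the tails of a likelihood ratio through that process, which gives a bound free of the number of grades. The entropy function that shows sharpness is a relative of Ribe's quasi-linear functional \cite{Ribe}.

The lower bound is an inequality of Whitney type \cite{Whitney,BK}. In such inequalities a function with small second differences is shown to be nearly affine. Here only averages against affine images of the prescribed random variables $F(u)$ are available, and the constant depends on their tails. We know of no earlier determination of $\kappa_d(C)$ for $d>2$.

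\section{THE DEPENDENCE INDEX AND THREE ELEMENTARY LEMMAS}\label{sec:prelim}

Fix a conditionally i.i.d.\ copula and write $\varepsilon=\varepsilon(C)$, $\eta_x=\eta_x(C)$. Since $C_2(u,v)-uv=\Cov(F(u),F(v))$, we have $\varepsilon=\sup_u\Var F(u)$. In particular $\varepsilon=0$ only for $C=\Pi$. For real $y,s$ put
\begin{equation}\label{eq:D}
D(y,s)=\e^{-y}-\e^{-s}+\e^{-s}(y-s)=(y-s)^2\int_0^1(1-r)\,\e^{-(1-r)s-ry}\,dr .
\end{equation}
This function is nonnegative, convex in $y$, and zero at $y=s$. We have $L(t,u)=\E\,D(tF(u),tu)$, and therefore
\begin{equation}\label{eq:var}
\tfrac12t^2\e^{-t}\Var F(u)\le L(t,u)\le\tfrac12t^2\Var F(u).
\end{equation}

\begin{lemma}[Change of scale]\label{lem:scale}
Let $x>1$, $T\ge1$, and let $n$ be a positive integer. Then $\eta_x\,w([T,Tx])\le\|w\|$ for every $w$. Moreover, $\eta_x$ is nonincreasing in $x$, and
\[
\eta_x\le n\,\eta_{x^n},\qquad \frac{\varepsilon}{2\e\lceil\log_2x\rceil}\le\eta_x\le\frac\varepsilon2 .
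\]
\end{lemma}

\begin{proof}
Restrict $w$ to $[T,Tx]$ and take its image under $t\mapsto t/T$. Neither operation increases $\|w\|$, which gives the first claim. Monotonicity is clear. Covering $[1,x^n]$ by $n$ intervals $[T,Tx]$ gives $\eta_x\le n\eta_{x^n}$. By \eqref{eq:var}, the unit mass at $1$ gives $\eta_x\le\varepsilon/2$. Since $t^2\e^{-t}\ge1/\e$ on $[1,2]$, \eqref{eq:var} also gives $\eta_2\ge\varepsilon/(2\e)$. The remaining bound follows from $\eta_2\le n\eta_{2^n}$ with $n=\lceil\log_2x\rceil$.
\end{proof}

The next two lemmas need no assumption on the copula. The first plays the role that random restrictions play in \cite{CHHL}.

\begin{lemma}[Random thresholds]\label{lem:random}
Suppose that the $d$ threshold vectors are random, mutually independent, and independent of $(U_1,\dots,U_d)$. Then $\E g(X)$ differs by at most $S_C(g)$ from the mean of $g$ under the product of the marginal laws of $X$.
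\end{lemma}

\begin{proof}
Condition on the thresholds and average. If the $U_k$ are made independent, the grades become independent and keep their marginal laws.
\end{proof}

For an array $p=(p_1,\dots,p_d)$ of probability vectors on $[m]$, let $G(p)$ be the mean of $g$ under $p_1\otimes\dots\otimes p_d$.

\begin{lemma}[Midpoint bound]\label{lem:mid}
For all such arrays, $|G(p)+G(q)-2G(\frac{p+q}2)|\le2\rho(g)$.
\end{lemma}

\begin{proof}
Draw $X$ and $Y$ independently from the two product laws. Exchange $X_k$ and $Y_k$ with probability $\frac12$, independently for each $k$. Each of the resulting vectors $X',Y'$ has the product law with marginals $(p+q)/2$. The exchange preserves $X\vee Y$ and $X\wedge Y$, so $|g(X)+g(Y)-g(X')-g(Y')|\le2\rho(g)$.
\end{proof}

\section{THE SHARP LOWER BOUND IN EVERY DIMENSION}\label{sec:lower}

In this section $C$ is conditionally i.i.d. We first replace the score by a polynomial in one variable, then the polynomial by a concave function, and finally the concave function by a mixture of exponentials. Each step loses only an absolute constant.

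A \emph{move} is a random variable $Y=a+bF(u)$ with $a,b\ge0$, $a+b\le1$ and $u\in[0,1]$. The image of a move under a nondecreasing affine map of $[0,1]$ into itself is again a move. For a continuous $f:[0,1]\to\R$ let
\[
\Gamma(f)=\sup\{f(\E Y)-\E f(Y):\ Y\text{ is a move}\}\ \ge0 .
\]

\begin{lemma}[Reduction to one variable]\label{lem:line}
For every $g:[m]^d\to\R$ there is a polynomial $f$ with
\[
f(0)=f(1)=0,\qquad f(\tfrac12)\ge\rho(g)/12,\qquad \max_{[0,1]}|f'|\le d\rho(g),\qquad\Gamma(f)\le S_C(g).
\]
\end{lemma}

\begin{proof}
For $x\le y$ in $[m]^d$, let $X(s)$ have independent coordinates, the $k$th being $x_k$ with probability $s$ and $y_k$ otherwise. Put $P(s)=P_{x,y}(s)=\E g(X(s))$.

Use only the grades $x_k$ and $y_k$, and let the threshold between them be $1$, $u$ or $0$ with probabilities $a$, $b$ and $1-a-b$. Given $F$, the grade vector then has the law of $X(a+bF(u))$. Lemma~\ref{lem:random} shows that $|\E P(Y)-P(\E Y)|\le S_C(g)$ for every move $Y$.

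The derivative $P'(s)$ is the sum over $k$ of the mean change in $g$ when the $k$th coordinate goes from $y_k$ to $x_k$, the other coordinates being those of $X(s)$. For $s<s'$ we can couple the vectors so that $X(s')\le X(s)$. The $k$th changes at $s$ and at $s'$ then differ by one of the contrasts defining $\rho(g)$. Hence $|P'(s)-P'(s')|\le d\rho(g)$.

Let $\delta$ be the maximum of $|P(\frac12)-\frac12P(0)-\frac12P(1)|$ over all pairs $x\le y$. Now take a pair $x,y$ attaining $\rho(g)$, and let $B=\{k:x_k\le y_k\}$. Let $H(s,t)$ be the mean of $g$ when each coordinate independently takes one of the values $x_k,y_k$, the lower one having probability $s$ for $k\in B$ and $t$ for $k\notin B$. Then
\[
H(1,1)=g(x\wedge y),\quad H(0,0)=g(x\vee y),\quad H(1,0)=g(x),\quad H(0,1)=g(y).
\]
The diagonal of $H$ is one of the polynomials $P$, so $H(\frac12,\frac12)$ is within $\delta$ of $\frac12(H(0,0)+H(1,1))$. The horizontal and vertical sections of $H$ are averages of such polynomials, so $H(\frac12,\frac12)$ is within $2\delta$ of the mean of the four corner values. Thus $\rho(g)/4\le3\delta$.

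Take a polynomial $P$ attaining $\delta$, subtract its affine interpolant at $0$ and $1$, and change the sign if necessary. The result has the required properties; for the bound on $f'$ note that $f'$ has a zero in $(0,1)$.
\end{proof}

\begin{lemma}[Concave majorant]\label{lem:concave}
If $\phi$ is the least concave majorant of a continuous function $f$ on $[0,1]$, then $\Gamma(\phi)\le2\Gamma(f)$.
\end{lemma}

\begin{proof}
Let $Y$ be a move and $s=\E Y$. If $\phi(s)=f(s)$, then $\phi(s)-\E\phi(Y)\le f(s)-\E f(Y)\le\Gamma(f)$.

Otherwise $s$ lies in an interval $(y_1,y_2)$ on which $\phi$ equals an affine function $\ell$, and $\phi=f$ at $y_1$ and $y_2$. The function $R=\ell-\phi$ is nonnegative and vanishes on $[y_1,y_2]$. It is nonincreasing to the left of this interval and nondecreasing to the right. The moves
\[
Y_1=\frac{y_1}{s}\,Y,\qquad Y_2=1-\frac{1-y_2}{1-s}\,(1-Y)
\]
satisfy $\E Y_i=y_i$ and $Y_1\le Y\le Y_2$. Hence $R(Y)\le R(Y_1)+R(Y_2)$. By the first case, $\E R(Y_i)=\phi(y_i)-\E\phi(Y_i)\le\Gamma(f)$. Therefore $\phi(s)-\E\phi(Y)=\E R(Y)\le2\Gamma(f)$.
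\end{proof}

The Jensen gap of a function with a single kink at $z$ is measured by
\[
Q_u(z)=\E(z-F(u))^+-(z-u)^+ .
\]
This function is nonnegative and vanishes outside $(0,1)$. It is nondecreasing on $(-\infty,u]$ and nonincreasing on $[u,\infty)$. For $\tau>0$ and $y\ge0$ we have $\e^{-\tau y}=\tau^2\int_0^\infty\e^{-\tau z}(z-y)^+dz$, so
\begin{equation}\label{eq:LQ}
L(\tau,u)=\tau^2\int_0^\infty\e^{-\tau z}Q_u(z)\,dz=\int_0^\infty\e^{-r}\,\tau\,Q_u(r/\tau)\,dr .
\end{equation}

\begin{lemma}[From kinks to exponentials]\label{lem:kinks}
Let $\gamma\ge0$, and let $\mu$ be a finite measure on $[2,T]$ such that
\begin{equation}\label{eq:kink}
\int bt\,Q_u\Bigl(\frac{1/t-a}{b}\Bigr)\,\mu(dt)\le\gamma
\end{equation}
whenever $a\ge0$, $b>0$, $a+b\le1$ and $u\in[0,1]$. Then $\eta_T\,\mu([2,T])\le500\gamma$.
\end{lemma}

\begin{proof}
We may assume $\varepsilon>0$ and, by homogeneity, $\gamma=1$. The case $\gamma=0$ follows by letting $\gamma\downarrow0$.

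\emph{Large scales.} Let $0<b\le\frac14$ and write $\bar r=\max(r,\frac14)$. If $btu\ge\frac14$, monotonicity of $Q_u$ gives $Q_u(r/(bt))\le Q_u(\bar r/(bt))$. Insert this in \eqref{eq:LQ} and apply \eqref{eq:kink} with $a=0$ and with $b/\bar r\le1$ in place of $b$. We obtain
\begin{equation}\label{eq:far}
\int_{\{btu\ge1/4\}}L(bt,u)\,\mu(dt)\le\int_0^\infty\e^{-r}\,\bar r\,dr\le2 .
\end{equation}

\emph{One small scale.} For $j\ge1$ put $\Delta_j=[2^j,2^{j+1})$ and
\[
\sigma_j=\sup\{L(\tau,u):\ 0<\tau\le2^{j-1},\ \tau u\le\tfrac14\}.
\]
The sequence $\sigma_j$ is nondecreasing, and \eqref{eq:var} at $t=\frac14$ gives $\sigma_1\ge\varepsilon/42$. We claim that
\begin{equation}\label{eq:one}
\mu(\Delta_j)\,\sigma_j\le5 .
\end{equation}
Take $\tau,u$ as in the definition of $\sigma_j$, set $b=2^{-j}\tau\le\frac12$, and average \eqref{eq:kink} over $a\in[0,2^{-j}]$. For $t\in\Delta_j$ the averaged integrand equals $2^jb^2t\int_0^{1/(bt)}Q_u$, which is at least $\tau^2\int_0^{1/(2\tau)}Q_u$. On the other hand, $Q_u$ is nonincreasing beyond $1/(4\tau)$, so
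\[
\int_{1/(2\tau)}^\infty\e^{-\tau z}Q_u(z)\,dz\le\frac1\tau\,Q_u\Bigl(\frac1{2\tau}\Bigr)\le4\int_{1/(4\tau)}^{1/(2\tau)}Q_u .
\]
By \eqref{eq:LQ}, $L(\tau,u)\le5\tau^2\int_0^{1/(2\tau)}Q_u$. This proves \eqref{eq:one}.

\emph{Removing a few scales.} To sum \eqref{eq:one} over $j$ we must discard the scales that come just before a substantial increase of $\sigma_j$. The sets
\[
B_n=\{j\ge1:\ 2^n\sigma_1\le\sigma_j<2^{n+1}\sigma_1\},\qquad n\ge0,
\]
are consecutive blocks of integers, possibly empty. From each finite block $B_n$ delete its $n$ largest elements, or all of them if there are fewer. Let $\mu'$ be the restriction of $\mu$ to the intervals $\Delta_j$ with $j$ retained. By \eqref{eq:one} the deleted mass is at most $\sum_n5n2^{-n}/\sigma_1\le420/\varepsilon$.

\emph{Summing the small scales.} Fix $0<b\le\frac14$ and $u>0$. We have $L(\tau,u)=\e^{-\tau u}\,\E D(\tau(F(u)-u),0)$, and $D(\cdot,0)$ is convex and vanishes at $0$. Hence
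\[
L(\tau,u)\le\e^{1/4}\,\frac{\tau}{\tau'}\,L(\tau',u)\qquad\text{for }0<\tau\le\tau'\le\frac1{4u}.
\]
Let $i$ be the largest integer with $b2^iu\le\frac14$. If $t\in\Delta_j$ and $btu<\frac14$, then $j\le i$, and
\[
L(bt,u)\le3\cdot2^{j-l}\sigma_l\qquad(j\le l\le i).
\]
For $l=j$ this follows from the definition of $\sigma_j$. For $l>j$ take $\tau'=b2^l$ in the preceding inequality.

For $j\in B_n$ with $j\le i$ choose $l=\min(i,\sup B_n)$. Then $\sigma_l\le2\sigma_j$. By \eqref{eq:one}, the interval $\Delta_j$ contributes at most $30\cdot2^{j-l}$ to $\int_{\{btu<1/4\}}L(bt,u)\,\mu'(dt)$. If $\sup B_n\le i$, every retained $j\in B_n$ has $l-j\ge n$, so the block contributes at most $60\cdot2^{-n}$. At most one other block contains indices $j\le i$, and it contributes at most $60$. Together with \eqref{eq:far} this gives
\[
\int L(bt,u)\,\mu'(dt)\le182\qquad(0<b\le\tfrac14,\ 0\le u\le1).
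\]

\emph{Conclusion.} Restrict $\mu'$ to $[4,\infty)$ and take its image under $t\mapsto t/4$. The result is carried by $[1,T]$ and has norm at most $182$, so its mass is at most $182/\eta_T$. Also $\mu(\Delta_1)\le210/\varepsilon$. Since $\eta_T\le\varepsilon/2$, the total mass of $\mu$ is at most $182/\eta_T+630/\varepsilon\le500/\eta_T$.
\end{proof}

For the converse we must allow a different threshold in each coordinate, although $\|w\|$ involves only one threshold at a time.

\begin{lemma}[Unequal thresholds]\label{lem:unequal}
Let $u_1,\dots,u_d\in[0,1]$, $Y=\frac1d\sum_kF(u_k)$ and $s=\E Y$. Then
\[
0\le\int\bigl(\E\,\e^{-tY/2}-\e^{-ts/2}\bigr)\,w(dt)\le5\|w\| .
\]
\end{lemma}

\begin{proof}
The left inequality is Jensen's. For the right one assume $s>0$. Let $B=\{k:u_k\ge s/2\}$ and
\[
Y_B=\frac1d\sum_{k\in B}F(u_k),\qquad s_B=\E Y_B\in[s/2,s],\qquad\delta=\frac1d\sum_{k\notin B}(F(u_k)-u_k).
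\]
Then $Y-s=(Y_B-s_B)+\delta$. Put $\tau=t/2$. If $|\delta|\le|Y_B-s_B|$, the integral in \eqref{eq:D} gives $D(\tau Y,\tau s)\le4D(\tau Y_B,\tau s_B)$, because $Y\ge Y_B$ and $s\ge s_B$. Otherwise $Y-s$ lies between $0$ and $2\delta$, so $D(\tau Y,\tau s)\le D(\tau s+2\tau\delta,\tau s)$. Adding the two bounds and taking expectations, we get
\[
\E\,\e^{-\tau Y}-\e^{-\tau s}\le4\bigl(\E\,\e^{-\tau Y_B}-\e^{-\tau s_B}\bigr)+\e^{-\tau s}\bigl(\E\,\e^{-t\delta}-1\bigr).
\]
Now $Y_B$ is the convex combination of the variables $s_BF(u_k)/u_k$, $k\in B$, with weights $u_k/(ds_B)$. Also $tu_k\le\tau s$ for $k\notin B$. By convexity of the exponential, the right-hand side is therefore at most
\[
4\sum_{k\in B}\frac{u_k}{ds_B}\,L\Bigl(\frac{s_B}{2u_k}\,t,\,u_k\Bigr)+\frac1d\sum_{k\notin B}L(t,u_k).
\]
Since $s_B/(2u_k)\le1$ on $B$, integration against $w$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
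For every conditionally i.i.d.\ copula $C$ and every $d\ge2$,
\[
c\,\varepsilon_d(C)\le\kappa_d(C)\le A\,\varepsilon_d(C).
\]
For every $m\ge2$ there is a symmetric, nondecreasing, non-additive $g:[m]^d\to\R$ with $S_C(g)\le A\,\varepsilon_d(C)\rho(g)$. Moreover, every score of $d$ grades satisfies $S_C(g)\ge c\,\varepsilon(C)\rho(g)/\ln d$.
\end{theorem}

\begin{proof}
We may assume $C\ne\Pi$.

\emph{Lower bound.} Write $\rho=\rho(g)$. Let $f$ be given by Lemma~\ref{lem:line}, and let $\phi$ be its least concave majorant. Then $0\le\phi(s)\le d\rho\min(s,1-s)$, and $\Gamma(\phi)\le2S_C(g)$ by Lemma~\ref{lem:concave}. With the measure $\mu_0(dy)=-y(1-y)\phi''(dy)$ on $(0,1)$ we have
\[
\phi(s)=\int\min\Bigl\{\frac sy,\frac{1-s}{1-y}\Bigr\}\,\mu_0(dy).
\]
The total mass of $\mu_0$ is at least $\phi(\frac12)\ge\rho/12$. The reflection $s\mapsto1-s$ exchanges the moves of $C$ and those of $\hat C$. Since $\varepsilon_d(\hat C)=\varepsilon_d(C)$, we may therefore assume $\mu_0((0,\frac12])\ge\rho/24$. From $\int y^{-1}\mu_0(dy)=\phi'(0)\le d\rho$ we get
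\[
\mu_0\bigl([\tfrac1{48d},\tfrac12]\bigr)\ge\rho/48 .
\]
For a move $Y=a+bF(u)$ with $b>0$,
\[
\phi(\E Y)-\E\phi(Y)=\int b\,Q_u\Bigl(\frac{y-a}b\Bigr)\frac{\mu_0(dy)}{y(1-y)} .
\]
Restrict $\mu_0$ to $[\frac1{48d},\frac12]$ and take its image under $y\mapsto1/y$. This measure on $[2,48d]$ satisfies \eqref{eq:kink} with $\gamma=2S_C(g)$. By Lemma~\ref{lem:kinks}, $\eta_{48d}\,\rho/48\le1000\,S_C(g)$. Since $48d\le d^7$, Lemma~\ref{lem:scale} gives $\eta_{48d}\ge\eta_d/7$. Hence $S_C(g)\ge c\,\varepsilon_d(C)\rho$. The last assertion of the theorem now follows from Lemma~\ref{lem:scale} and $\varepsilon(\hat C)=\varepsilon(C)$.

\emph{An extremal score.} Let $T=d^{1/5}$, and choose a probability measure $w$ on $[1,T]$ with $\|w\|\le2\eta_T$. Let $N(x)$ be the number of coordinates of $x$ equal to $1$, and put
\[
g(x)=\int\Bigl(1-\frac t{2d}\Bigr)^{N(x)}w(dt).
\]
This score is symmetric and nondecreasing. Let $x$ and $y$ equal $1$ on two disjoint sets of $\lfloor d/2\rfloor\ge d/3$ coordinates, and $2$ elsewhere. Their contrast shows that $\rho(g)\ge(1-\e^{-1/6})^2$.

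\emph{Its bias.} Put $u_k=\Prob(X_k=1)$ and $\alpha=t/(2d)\le\frac12$. The bias is
\[
\int\Bigl(\E\prod_k(1-\alpha F(u_k))-\prod_k(1-\alpha u_k)\Bigr)w(dt).
\]
For $z\in[0,1]^d$ write $\prod_k(1-\alpha z_k)=\exp(-\alpha\sum_kz_k)+R(z)$. By Lemma~\ref{lem:unequal}, the exponential contributes an amount in $[0,10\eta_T]$. For the remainder, $|\partial_k^2R|\le\alpha^2$. Comparing the two products factor by factor gives $|\partial_k\partial_lR|\le\alpha^2(2\alpha+d\alpha^2/2)$ for $k\ne l$. The sum of these bounds over all $k,l$ is at most $t^4/d\le1/T$.

Apply Taylor's formula at $(u_k)_k$. The linear term has mean zero, and $\E|F(u_k)-u_k||F(u_l)-u_l|\le\varepsilon$. So $R$ contributes at most $\varepsilon/(2T)$ in absolute value. This is at most $\e\,\eta_T$, by Lemma~\ref{lem:scale} and $\lceil\log_2T\rceil\le T$. Thus
\[
S_C(g)\le13\,\eta_T\le65\,\eta_d(C).
\]
If the minimum in \eqref{eq:eps} is $\eta_d(\hat C)$, construct $g$ for $\hat C$, reverse the order of the grades, and change the sign of $g$.
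\end{proof}

\section{A DIMENSION-FREE UPPER BOUND}\label{sec:upper}

Fix $g:[m]^d\to\R$ and write $\rho=\rho(g)$. Let $\mathcal B$ be the set of arrays $h=(h_1,\dots,h_d)$ in which each $h_k\in\R^m$ has sum zero and $\|h_k\|_1\le2$. These are exactly the differences $p-q$ of two arrays of probability vectors. For each $h\in\mathcal B$ fix one such representation and put $\Omega(h)=G(p)-G(q)$. The function $\Omega$ is bounded, and $\Omega(0)=0$.

\begin{lemma}[Approximate additivity]\label{lem:omega}
For all arrays $p,q$ of probability vectors, $|\Omega(p-q)-G(p)+G(q)|\le4\rho$. For $h,h'\in\mathcal B$,
\[
\bigl|\Omega(h)+\Omega(h')-2\Omega(\tfrac{h+h'}2)\bigr|\le12\rho .
\]
If also $h+h'\in\mathcal B$, then $|\Omega(h+h')-\Omega(h)-\Omega(h')|\le24\rho$.
\end{lemma}

\begin{proof}
If $p-q=p'-q'$, the pairs $(p,q')$ and $(p',q)$ have the same midpoint. Two applications of Lemma~\ref{lem:mid} give the first claim. For the second, average the chosen representations of $h$ and $h'$, and use Lemma~\ref{lem:mid} twice together with the first claim. For the third, apply the second to $(h,h')$ and to $(h+h',0)$.
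\end{proof}

We use the following result of Pippenger \cite{Pippenger}. For every $N\ge1$ there is a bipartite graph with $6N$ inputs of degree at most $6$ and $4N$ outputs of degree at most $9$, in which every set of at most $3N$ inputs can be matched into the outputs.

Fix an array $\pi$ of probability vectors. A \emph{family} is a nonempty finite list $\mathcal H$ of elements of $\mathcal B$ whose sum is zero. Write $\E_{\mathcal H}$ for the average over the list, and define the tail function
\[
\Lambda_{\mathcal H}(M)=\max_k\E_{\mathcal H}\sum_{i=1}^m\bigl(|h_k(i)|-M\pi_k(i)\bigr)^+,\qquad M\ge1 .
\]

\begin{lemma}[Contraction of a family]\label{lem:round}
If $\Lambda_{\mathcal H}(M_*)\le\frac14$, there is a family $\mathcal H'$ with $\Lambda_{\mathcal H'}(9M)\le\frac32\Lambda_{\mathcal H}(M)$ for all $M\ge1$ and
\[
\bigl|\E_{\mathcal H}\Omega-\tfrac23\,\E_{\mathcal H'}\Omega\bigr|\le A\rho\,(1+\ln M_*).
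\]
\end{lemma}

\begin{proof}
\emph{Averaging.} Let $n=\lceil2\log_2(2M_*)\rceil$. Replace $\mathcal H$ by the list of the means $\bar h$ of all its $2^n$-tuples, with repetitions allowed. By convexity the tail function does not increase. By Lemma~\ref{lem:omega}, each of the $n$ doublings changes the average of $\Omega$ by at most $6\rho$.

Split $h_k(i)$ into its truncation to $[-M_*\pi_k(i),M_*\pi_k(i)]$ and a remainder, and centre both parts. Use the variance for the first part and the triangle inequality for the second. This gives
\[
\E\|\bar h_k\|_1\le M_*2^{-n/2}+2\Lambda_{\mathcal H}(M_*)\le1\qquad\text{for every }k.
\]

\emph{Recombining.} Repeat the new list six times and write it as $h^1,\dots,h^{6N}$. Identify its indices with the inputs of Pippenger's graph. Fix $k$. The numbers $\alpha_z=\frac12\|h^z_k\|_1$ lie in $[0,1]$ and have sum at most $3N$. So the vector $(\alpha_z)$ is a convex combination of indicators of sets of at most $3N$ inputs. Averaging matchings of these sets, we obtain weights $\alpha_{zy}\ge0$ on the edges with $\sum_y\alpha_{zy}=\alpha_z$ and $\sum_z\alpha_{zy}\le1$. Put $h^{zy}_k=(\alpha_{zy}/\alpha_z)h^z_k$, read as zero if $\alpha_z=0$.

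Doing this for each $k$, on the same graph, assigns an array $h^{zy}$ to every edge. Let $\mathcal H'$ consist of the $4N$ arrays $\tilde h^y=\sum_zh^{zy}$; their sum is zero. All partial sums at an input or at an output belong to $\mathcal B$, and there are at most $36N$ edges. Lemma~\ref{lem:omega} therefore gives
\[
\Bigl|\sum_z\Omega(h^z)-\sum_y\Omega(\tilde h^y)\Bigr|\le2\cdot36N\cdot24\rho .
\]
Division by $6N$ yields the required estimate for $\Omega$. Finally, entry by entry,
\[
\sum_y\bigl(|\tilde h^y|-9M\pi\bigr)^+\le\sum_{z,y}\bigl(|h^{zy}|-M\pi\bigr)^+\le\sum_z\bigl(|h^z|-M\pi\bigr)^+ .
\]
The first step uses the degree bound at the outputs, and the second uses $\sum_y|h^{zy}|=|h^z|$. Division by $4N$ gives the bound on the tail function.
\end{proof}

\begin{proposition}\label{prop:factor}
Let $X_1,\dots,X_d$ be conditionally independent given a random element $Z$. Let $p_k$ be the conditional law of $X_k$, let $\pi_k=\E p_k$, and put
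\[
\Lambda(M)=\max_k\E\sum_i\bigl(p_k(i)-M\pi_k(i)\bigr)^+ .
\]
Then
\[
|\E g(X)-G(\pi)|\le A\rho(g)\Bigl(1+\int_0^\infty\Lambda(\e^x)\,dx\Bigr).
\]
\end{proposition}

\begin{proof}
We have $\E g(X)=\E G(p)$. It suffices to treat the case in which $p$ is uniform on a finite list. Indeed, replace the law of $p$ by the empirical law of a large sample, and $\pi$ by the sample mean. Both sides then converge almost surely. For the integral, note that the sample versions of $\Lambda$ are at most $1$ and eventually vanish beyond a fixed point.

Let $\mathcal H_0$ be the list of the arrays $p-\pi$. It is a family, $\Lambda_{\mathcal H_0}\le\Lambda$ on $[1,\infty)$, and $\E_{\mathcal H_0}\Omega$ is within $4\rho$ of $\E G(p)-G(\pi)$. Let $M_j$ be the least $M\ge1$ with $\Lambda(M)\le\frac14(\frac23)^j$. By induction, Lemma~\ref{lem:round} with $M_*=9^jM_j$ produces families $\mathcal H_j$ such that $\Lambda_{\mathcal H_j}(9^jM)\le(\frac32)^j\Lambda(M)$. Since $\Omega$ is bounded, summation gives
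\[
|\E_{\mathcal H_0}\Omega|\le A\rho\sum_{j\ge0}(\tfrac23)^j\,(1+j\ln9+\ln M_j).
\]
If $0\le x<\ln M_j$, then $(\frac23)^j<4\Lambda(\e^x)$. Consequently
\[
\sum_j(\tfrac23)^j\ln M_j=\int_0^\infty\sum_{j:\,\ln M_j>x}(\tfrac23)^j\,dx\le12\int_0^\infty\Lambda(\e^x)\,dx .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
\textup{(a)} Let $U_1,\dots,U_d$ have copula $C$ and be conditionally independent given $Z$. Suppose that their conditional densities $f_1,\dots,f_d$ exist and have the same law as random functions. Then $K(C)\le A\bigl(1+\E\int_0^1f_1\ln f_1\bigr)$.

\textup{(b)} For every conditionally i.i.d.\ copula $C$,
\[
\tfrac14\bigl(\beta(C)+I(C)\bigr)\le\sup_dK_d(C)\le A\bigl(\beta(C)+I(C)\bigr).
\]
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For any thresholds, the function $\Lambda$ of Proposition~\ref{prop:factor} satisfies $\Lambda(M)\le\E\int_0^1(f_1-M)^+$. For every $y\ge0$ we have $\int_0^\infty(y-\e^x)^+dx\le y\ln y-y+1$. This proves (a).

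In (b) we may assume $\beta=\beta(C)>0$ and $I(C)<\infty$. Condition $F$ on being non-uniform. The conditional mean of $F(u)$ is still $u$, so we obtain a conditionally i.i.d.\ copula $C'$. It satisfies $C_d=\beta C'_d+(1-\beta)\Pi$ and $I(C')=I(C)/\beta$. By (a), $K_d(C)=\beta K_d(C')\le A(\beta+I(C))$.

\emph{Lower bound.} Take $m=2^n$ and the thresholds $i/m$. Let $q$ be the random vector of increments of $F$ on this grid, and let $q_0$ be the uniform vector. Write $\hat x$ for the empirical distribution of the coordinates of $x\in[m]^d$. If $\Psi$ is continuous on the simplex, the bias of $g(x)=\Psi(\hat x)$ tends to $\E\Psi(q)-\Psi(q_0)$ as $d\to\infty$, by the law of large numbers.

For $\Psi(p)=\min\{1,R\|p-q_0\|_1\}$ we have $\rho(g)\le2$. Letting $R\to\infty$ and then $n\to\infty$ gives $\sup_dK_d(C)\ge\beta(C)/2$.

Next let $\Psi$ be the Shannon entropy. Given $x$ and $y$, split the coordinates into $\{k:x_k\le y_k\}$ and its complement. The empirical entropy of any vector exceeds the weighted mean of the empirical entropies of its two parts by an amount in $[0,\ln2]$. These weighted means cancel in $g(x\vee y)+g(x\wedge y)-g(x)-g(y)$, so $\rho(g)\le2\ln2$. As $n\to\infty$, the mean relative entropy $\Psi(q_0)-\E\Psi(q)$ increases to $I(C)$. Hence $\sup_dK_d(C)\ge I(C)/(2\ln2)$. The two lower bounds together give the claim.
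\end{proof}

Let $W(g)=\sup_{C'}S_{C'}(g)$, where $C'$ ranges over all $d$-copulas. This is the largest error of the independence computation over all joint laws of the grades.

\begin{corollary}\label{cor:frechet}
Let $C\ne\Pi$ be conditionally i.i.d., and let $d,m\ge2$. With the supremum over non-additive $g:[m]^d\to\R$,
\[
\frac{c}{\varepsilon_d(C)}\le\sup_g\frac{W(g)}{S_C(g)}\le\frac{A\ln m}{\varepsilon_d(C)} .
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:factor} with $Z=X$. Then $\Lambda(M)\le\min(1,m/M)$, so $W(g)\le A\rho(g)\ln m$. The uniform laws on $\{x,y\}$ and on $\{x\wedge y,x\vee y\}$ have the same marginals, so $W(g)\ge\rho(g)/4$. Now use Theorem~\ref{thm:lower}.
\end{proof}

\section{THE GAUSSIAN COPULA}\label{sec:gauss}

Let $\Phi$ be the standard normal distribution function and $Z$ a standard normal variable. The Gaussian copula $C^\lambda$ with common correlation $\lambda\in(0,1)$ equals its survival copula, and it corresponds to
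\[
F(u)=\Phi(Y),\qquad Y=\frac{a+\sqrt\lambda\,Z}{\sqrt{1-\lambda}},\qquad a=\Phi^{-1}(u).
\]
The following lemma applies to any conditionally i.i.d.\ copula.

\begin{lemma}[Logarithmic moments]\label{lem:log}
\textup{(a)} If $\E\ln(u/F(u))\le\gamma$ for all $u\in(0,1)$, then $\eta_d\le\gamma/\ln d$.

\textup{(b)} If $\E\ln(u/F(u))\le\gamma\ln(\e/u)$ and $\Var F(u)\le\gamma u$ for all $u\in(0,1)$, then $\eta_d\le3\gamma/\ln\ln(\e d)$.
\end{lemma}

\begin{proof}
By Frullani's integral, $\int_0^\infty D(ty,tu)\,dt/t=\ln(u/y)+(y-u)/u$. Tonelli's theorem gives, for every $b>0$,
\[
\int_0^\infty L(bt,u)\,\frac{dt}t=\E\ln\frac u{F(u)} .
\]
For (a) take $w(dt)=dt/t$ on $[1,d]$. For (b) take $w(dt)=dt/(t\ln(\e t))$ on $[1,d]$, which has mass $\ln\ln(\e d)$. The range $t\ge u^{-1/2}$ contributes at most $2\gamma$ to $\int L(bt,u)\,w(dt)$, since there $\ln(\e t)\ge\frac12\ln(\e/u)$. By \eqref{eq:var}, the remaining range contributes at most $\gamma/4$.
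\end{proof}

\begin{theorem}\label{thm:gauss}
Let $0<\lambda\le\lambda_0<1$ and $d\ge2$. There is a constant $A(\lambda_0)$, depending only on $\lambda_0$, such that
\[
\frac{c\,\lambda}{\ln\ln(\e d)}\le\kappa_d(C^\lambda)\le\frac{A(\lambda_0)\,\lambda}{\ln\ln(\e d)},\qquad
c\ln\frac{\e}{1-\lambda}\le\sup_{d'}K_{d'}(C^\lambda)\le A\ln\frac{\e}{1-\lambda}.
\]
The lower bound on $\kappa$ also holds for every $d$-variate Gaussian copula with correlations $\sqrt{\lambda_k\lambda_l}$, $k\ne l$, where all $\lambda_k\in[\lambda,1]$. The upper bound on $K$ also holds for every Gaussian copula whose correlation matrix has least eigenvalue at least $1-\lambda$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}, the bounds on $\kappa_d(C^\lambda)$ reduce to bounds on $\eta_d$. Put $\ell=-\ln\Phi$. We use the standard facts that $\ell$ is decreasing and $0\le\ell''\le1$. Since $|\ell'(0)|<1$, they give
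\begin{equation}\label{eq:ell}
|\ell'(a)|\le1+|a|,\qquad\ell(a)\le\ln2+|a|+a^2/2 .
\end{equation}

\emph{Upper bound on $\eta_d$.} For $a\le0$,
\[
\E\ln\frac u{F(u)}=\E\ell(Y)-\ell(a)\le|\ell'(a)|\,|\E Y-a|+\tfrac12\E(Y-a)^2\le A(\lambda_0)\,\lambda\,(1+a^2),
\]
and $a^2\le2\ln(1/u)$. For $a>0$ we have $Y\ge a+\sqrt{\lambda/(1-\lambda)}\,Z$, so the same expectation is at most $\lambda/(2-2\lambda)$. The maximal correlation of a normal pair with correlation $\lambda$ equals $\lambda$ \cite{Gebelein}. Hence $\Var F(u)=\Cov(\1\{U_1\le u\},\1\{U_2\le u\})\le\lambda u$. Now apply Lemma~\ref{lem:log}(b).

\emph{Lower bound on $\eta_d$.} Let $a\le-1$, $u=\Phi(a)$ and $h=\sqrt\lambda+\lambda|a|/2$. On the event $Z\le-1$ we have $Y\le a-h$. Comparing the normal density with its translate gives $\Phi(a-h)\le\e^{-|a|h}\Phi(a)$. So on this event $F(u)\le u\e^{-x}$, where $x=\sqrt\lambda|a|+\lambda a^2/2$. It follows that
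\[
\int_{1/u}^{2\e^x/u}L(t,u)\,\frac{dt}t\ge\Phi(-1)\int_1^{2\e^x}D(r\e^{-x},r)\,\frac{dr}r .
\]
For $1\le r\le2$, \eqref{eq:D} gives $D(r\e^{-x},r)\ge\frac12\e^{-2}(1-\e^{-x})^2$. For $2\le r\le\e^x$ we have $D(r\e^{-x},r)\ge D(1,r)\ge\e^{-1}-2\e^{-2}>0$. The right-hand side is therefore at least $c\min(x,x^2)\ge c\lambda a^2$.

Given $T\ge\e^5$, choose $a\le-1$ with $T=\e^{5a^2}$. By \eqref{eq:ell}, $2\e^x/u\le T$. Hence, for every $t\in[T,T^2]$,
\[
\int_{T^{-2}}^1L(bt,u)\,\frac{db}b\ge\int_1^TL(\tau,u)\,\frac{d\tau}\tau\ge c\lambda\ln T .
\]
Integration against $w$ shows that $w([T,T^2])\le A\|w\|/\lambda$. The same bound holds for $w([1,\e^5])$, by Lemma~\ref{lem:scale} and $\varepsilon\ge\Var F(\frac12)=\arcsin(\lambda)/(2\pi)$. At most $A\ln\ln(\e d)$ of these intervals cover $[1,d]$. Thus $\eta_d\ge c\lambda/\ln\ln(\e d)$.

\emph{Unequal loadings.} Add to the $k$th latent normal variable an independent centred normal variable of variance $\lambda_k/\lambda-1$. All correlations become $\lambda$. Adding this noise is the same as randomising the thresholds. By Lemma~\ref{lem:random}, the worst-case bias of the original copula is at least $S_{C^\lambda}(g)$.

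\emph{Bounds on $K$.} Suppose that the correlation matrix has least eigenvalue at least $1-\lambda$. The latent vector is then the sum of a normal vector whose coordinates have variance $\lambda$ and an independent vector of i.i.d.\ $N(0,1-\lambda)$ variables. Condition on the first vector. Theorem~\ref{thm:upper}(a) applies, with $\E\int f_1\ln f_1=-\frac12\ln(1-\lambda)$. For $C^\lambda$ this number is $I(C^\lambda)$, and $\beta(C^\lambda)=1$. Theorem~\ref{thm:upper}(b) gives the matching lower bound.
\end{proof}

\section{OTHER COPULA FAMILIES}\label{sec:families}

Roughly, $1/\eta_d$ counts the steps needed to descend from $1$ to $1/d$ when one step replaces $u$ by $F(u)$. The next lemma gives two precise forms of this principle.

\begin{lemma}[Counting scales]\label{lem:count}
Let $C\ne\Pi$ be conditionally i.i.d.

\textup{(a)} Let $1\ge u_0>\dots>u_n>0$ with $u_n\le2/d$, and suppose that $\Prob(F(u_{i-1})\le u_i/4)\ge\frac12$ for $1\le i\le n$. Then $1/\eta_d\le1/\eta_{2/u_0}+6n$.

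\textup{(b)} Let $t_0=1$ and $t_{i+1}\ge2t_i$. Then
\[
\eta_d\cdot\#\{i:t_i\le d\}\le4+\sum_{i\ge2}\E\exp\Bigl(-\frac{t_i}{t_{i-2}}\,F(1/t_{i-2})\Bigr).
\]
\end{lemma}

\begin{proof}
(a) For $t\in[2/u_{i-1},2/u_i]$ we have $L(t,u_{i-1})\ge\frac12\e^{-1/2}-\e^{-2}>\frac16$. So this interval has $w$-measure at most $6\|w\|$. These intervals and $[1,2/u_0]$ cover $[1,d]$.

(b) We bound the norm of the counting measure on $\{t_i\}$. Fix $b,u\in(0,1]$, and let $j$ be the least index with $bt_ju>1$. For $i<j$ use $L(bt_i,u)\le bt_iu$; these terms sum to at most $2$. The terms $i=j$ and $i=j+1$ are at most $1$ each. For $i\ge j+2$, both $b$ and $u$ exceed $1/t_{i-2}$, so $L(bt_i,u)$ is at most the $i$th term of the series.
\end{proof}

An Archimedean copula with frailty $V>0$ corresponds to $F(u)=\exp(-V\psi(u))$, where $\psi$ is the inverse of the Laplace transform of $V$ \cite{MO}. The frailty has a gamma law for Clayton, a logarithmic law for Frank, a geometric law for Ali--Mikhail--Haq, and a positive stable law for Gumbel.

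\begin{theorem}\label{thm:families}
As $d\to\infty$, the constant $\kappa_d(C)$ has the following exact order, with implied constants depending on $C$.

\textup{(a)} The order is $1/\ln d$ for an Archimedean copula with a non-constant frailty $V$ such that $\E V<\infty$ and $\E|\ln V|<\infty$. This includes the Clayton and Frank copulas with $\theta>0$, and the Ali--Mikhail--Haq copulas with $0<\theta<1$.

\textup{(b)} The order is $1/\ln\ln d$ for the Gumbel copula with $\theta>1$.

\textup{(c)} The order is $1/\log^*d$ for the Student copula with $\nu>0$ degrees of freedom and common correlation parameter $\lambda\in[0,1)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower} it suffices to estimate $\varepsilon_d(C)$.

(a) The lower bound is in Lemma~\ref{lem:scale}. Put $x=\psi(1-u)$, so that $\hat F(u)=1-\e^{-Vx}$. Jensen's inequality gives $u\le1-\e^{-x\E V}$. By concavity, $\hat F(u)\ge\min(1,V/\E V)\,u$. Thus Lemma~\ref{lem:log}(a) applies to $\hat C$.

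(b) Here $\psi(u)=(-\ln u)^\theta$, and $\E V^{-1}=\int_0^\infty\exp(-x^{1/\theta})\,dx<\infty$. We have
\[
\hat F(u)\ge1-\exp(-Vu^\theta)\ge\tfrac12\min(1,V)\,u^\theta,\qquad\Var\hat F(u)\le u .
\]
So Lemma~\ref{lem:log}(b) applies to $\hat C$ and gives the upper bound.

For the lower bound fix $\alpha\in(1,\theta)$. For $u\le\frac12$ we have $\hat F(u)\le V(2u)^\theta$, while $F(u)=\exp(-V(-\ln u)^\theta)$. For all small $u$, each of these two variables is therefore at most $u^\alpha/4$ with probability at least $\frac12$. Apply Lemma~\ref{lem:count}(a) to $C$ and to $\hat C$, with $u_0$ small and $u_i=u_{i-1}^\alpha$. Then $n=O(\ln\ln d)$ steps suffice.

(c) Here $\hat C=C$, and
\[
F(u)=\Phi\Bigl(\frac{Ra(u)+\sqrt\lambda\,Z}{\sqrt{1-\lambda}}\Bigr).
\]
In this formula $R>0$ is independent of $Z$, the variable $\nu R^2$ is chi-squared with $\nu$ degrees of freedom, and $a(u)$ is the Student quantile. As $u\to0$, $-a(u)$ has exact order $u^{-1/\nu}$.

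For the lower bound choose $r>0$ so that the event $\{R\ge r,\ Z\le1/r\}$ has probability at least $\frac12$. On this event, for all small $u$ and some $r'>0$,
\[
F(u)\le\exp(-r'u^{-2/\nu})\le\tfrac14\exp(-\nu u^{-1/\nu}).
\]
Apply Lemma~\ref{lem:count}(a) with $u_i=x_i^{-\nu}$, where $x_0$ is large and $x_{i+1}=\e^{x_i}$. Then $n=O(\log^*d)$ steps suffice.

For the upper bound, \eqref{eq:ell} and the monotonicity of $F$ give $\E\ln(1/F(u))=O(u^{-2/\nu})$ on $(0,1]$. For $0<y\le1$ and $\tau>1$ we have
\[
\e^{-\tau y}\ln\tau=\e^{-\tau y}\bigl(\ln(\tau y)+\ln(1/y)\bigr)\le1+\ln(1/y).
\]
Take $t_{i+1}=2^{t_i}$ in Lemma~\ref{lem:count}(b). Then $\ln(t_i/t_{i-2})\ge t_{i-1}/3$. The $i$th term of the series is thus $O(t_{i-2}^{2/\nu}\,2^{-t_{i-2}})$, and the series converges. Hence $\eta_d=O(1/\log^*d)$.
\end{proof}

We can also say exactly when the lower bound in \eqref{eq:two} has a dimension-free analogue.

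\begin{proposition}\label{prop:bounded}
For a conditionally i.i.d.\ copula, $\inf_d\kappa_d(C)>0$ if and only if there are $u,v\in(0,1)$ with $\Prob(F(u)=0)>0$ and $\Prob(F(v)=1)>0$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:lower} and symmetry, it suffices to show that $\inf_d\eta_d>0$ exactly when such a $u$ exists. We may assume $C\ne\Pi$. If $\Prob(F(u)=0)=p>0$, there is $T>1$ with $L(t,u)\ge p/2$ for all $t\ge T$. Then $1/\eta_d\le1/\eta_T+2/p$ for every $d$. Conversely, suppose that $F(u)>0$ almost surely for every $u>0$. Choose the $t_i$ in Lemma~\ref{lem:count}(b) recursively so large that the $i$th term of the series is at most $2^{-i}$. Then $\eta_d\to0$.
\end{proof}

\section{AN EXAMPLE WITHOUT EXCHANGEABILITY}\label{sec:example}

The bound $\kappa_d(C)\ge c\,\varepsilon(C)/\ln d$ involves only a bivariate margin. One might expect a similar bound for every copula whose pairs are all dependent. This is false. The example below is a finite form of the Wiener--Pitt phenomenon: a lower bound on a Fourier transform need not control the norm of the convolution inverse (see \cite{Nikolski}).

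\begin{proposition}\label{prop:pairs}
Let $d=2^n$, $n\ge1$. There is a $d$-copula $C$ with $\kappa(C)\le d^{-1/10}$ whose bivariate margins all have the Farlie--Gumbel--Morgenstern form $uv+\theta uv(1-u)(1-v)$, with parameters $\theta\in[\frac1{17},1]$.
\end{proposition}

\begin{proof}
\emph{The copula.} Index the variables by $k\in\mathbb F_2^n$. Write $|k|$ for the Hamming weight, and put $\chi_k(\omega)=(-1)^{k\cdot\omega}$. Let $\xi=0$ with probability $\frac1{17}$. Otherwise let $\xi$ be the sum of two independent, uniformly chosen basis vectors. Then
\[
\theta(k):=\E\chi_k(\xi)=\frac{1+16(1-2|k|/n)^2}{17}\in[\tfrac1{17},1].
\]
Given $\xi$ and an independent fair sign $\zeta$, let the $U_k$ be independent with distribution functions $u+\zeta\chi_k(\xi)u(1-u)$. The marginals are uniform, and the pair $(U_k,U_l)$ has the stated copula with parameter $\theta(k+l)$.

\emph{A function almost annihilated by the law of $\xi$.} Let $P$ be the operator that averages a function on $\mathbb F_2^n$ over the $n$ neighbours of a point. Put $Mh(\omega)=\E h(\omega+\xi)$. Then $M=\frac{16}{17}(P+\frac{\mathrm i}4)(P-\frac{\mathrm i}4)$. Let $r=\lfloor n/10\rfloor$. Define $a_{-1}=0$, $a_0=1$,
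\[
\Bigl(1-\frac jn\Bigr)a_{j+1}+\frac jn\,a_{j-1}=\frac{\mathrm i}4\,a_j\qquad(0\le j<r),
\]
and $a_j=0$ for $j>r$. By induction $|a_j|\le2^{-j}$, since $\frac{10}9(\frac14+\frac2{10})=\frac12$. Put $h_0(\omega)=a_{|\omega|}$. The function $(P-\frac{\mathrm i}4)h_0$ vanishes unless $|\omega|\in\{r,r+1\}$, and there its modulus is at most $2^{-r}$. So $h=\operatorname{Re}h_0$ satisfies $h(0)=1$, $h(\omega)=0$ for $|\omega|>r$, and $\|Mh\|_\infty\le2^{1-r}$.

\emph{The score.} Code two grades as $-1$ and $1$, and put
\[
g(x)=\sum_\omega h(\omega)\,\tilde x(\omega)^2,\qquad\tilde x(\omega)=\frac1d\sum_kx_k\chi_k(\omega).
\]
Take $x_k=(-1)^{|k|}$ and $y=-x$. Then $g(x)=g(y)=0$ and $g(x\vee y)=g(x\wedge y)=1$, so $\rho(g)\ge2$.

For thresholds $u_k$ put $z_k=2u_k(1-u_k)\le\frac12$. For $k\ne l$ we have $\Cov(X_k,X_l)=\theta(k+l)z_kz_l$. Since $M$ multiplies Fourier coefficients by $\theta$, the bias equals
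\[
\frac1{d^2}\sum_{k\ne l}\sum_\omega Mh(\omega)\,\chi_{k+l}(\omega)\,z_kz_l=\sum_\omega Mh(\omega)\Bigl(\tilde z(\omega)^2-\frac1{d^2}\sum_kz_k^2\Bigr).
\]
By Parseval's identity, $\sum_\omega\tilde z(\omega)^2=\frac1d\sum_kz_k^2\le\frac14$. Hence $S_C(g)\le\frac12\|Mh\|_\infty\le2^{-r}\le2d^{-1/10}$.
\end{proof}

\section{DISCUSSION}\label{sec:discussion}

\textbf{The interaction index as a design criterion.} Fix a conditionally i.i.d.\ copula $C\ne\Pi$ with $I(C)<\infty$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the index $\rho(g)$ determines the worst-case bias of every score to within a factor of order $1/\varepsilon_d(C)$, whatever the number of grades. This factor is at most of order $\ln d$. The design criterion proposed in \cite{Loginov} therefore remains valid for many inputs, with a loss whose order is now known. Weak dependence alone gives no protection in high dimension: the proof of Theorem~\ref{thm:upper} shows that $\sup_dK_d(C^\lambda)\ge\frac12$ for every $\lambda\in(0,1)$.

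\textbf{The ranking of scores depends on the family.} For two inputs and weak dependence, the Gaussian and Frank families rank tables in the same way \cite{Loginov}. At fixed parameters and large $d$ they do not. Theorems~\ref{thm:lower}, \ref{thm:gauss} and~\ref{thm:families} give symmetric monotone scores $g_d$ whose worst-case bias under the Gaussian copula exceeds that under the Frank copula by a factor of order at least $\ln d/\ln\ln d$. For $g_0=\1\{x_1=x_2=1\}$ the corresponding factor does not depend on $d$. So for large $d$ a suitable multiple of $g_0$ is more sensitive than $g_d$ under one copula and less sensitive under the other.

\textbf{Both tails matter.} Formula \eqref{eq:eps} takes a minimum over the two tails. This is why the Clayton copula, despite its lower tail dependence, falls in the same class as the Frank copula. The extremal score places its interaction in the upper tail and spreads it over about $\ln d$ scales. Any one choice of marginals detects only a bounded amount of it.

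\textbf{Remaining questions.} We have not optimised the absolute constants, so the results identify orders of magnitude and are not meant as numerical guarantees. For general conditionally i.i.d.\ copulas we determine $\sup_dK_d(C)$, but not $K_d(C)$ at each fixed $d$. It is also open which property of a non-exchangeable copula governs $\kappa(C)$. Proposition~\ref{prop:pairs} shows that the strength of dependence within the pairs is not enough.

\end{document}
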